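# Hypergradients for Regression Models with Arbitrary Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based tuning of nonsmooth penalties has relied on the condition that the differentiable space of the training criterion is a local optimality space. We prove this condition, at almost every penalty parameter and for a suitable minimizer, for lasso-type penalties and for total variation of order one or two. For every higher order and almost every response vector, it fails whenever the fit has separated knots. Discretizing the knots does not repair the failure: with a Gaussian validation replicate, a grid of mesh $h$ can create order $1/h$ spurious local minima. Nevertheless, hypergradients exist almost everywhere for least squares with any convex penalties. For convex penalties that vanish at zero, we give a multiplicative update that uses two fits per step. It reaches approximate stationarity, in a sense that allows small perturbations of the responses, in a number of steps that depends neither on the penalties nor on how many there are.

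## Intro

Let $\mathcal G$ be a vector space of regression functions, and let the linear map $A:\mathcal G\to\mathbb R^n$ evaluate a function at the observed covariates. Given convex penalties $P_0,\dots,P_J:\mathcal G\to[0,\infty]$, the training criterion is

$$F(g|\lambda,y)=\frac12\|y-Ag\|^2+P_0(g)+\sum_{j=1}^J\lambda_jP_j(g),\qquad \lambda\in(0,\infty)^J. \tag{1}$$

All minima below are assumed to be finite and attained. We write $\hat g$ for a minimizer, $V$ for the minimum, $f=A\hat g$ for the fitted values, and $p_j=P_j(\hat g)$. The validation loss is $\Phi=\ell(f)$, where $\ell$ is convex, nonnegative and continuously differentiable. Its gradient in the penalty parameters is the *hypergradient*.

The *differentiable space* at $\hat g$ is

$$\Omega(\hat g)=\{h:\ s\mapsto F(\hat g+sh|\lambda,y)\text{ is finite near }0\text{ and differentiable at }0\}.$$

It is a *local optimality space* if it contains a minimizer for every $\lambda'$ near $\lambda$. Feng and Simon assume this for almost every $\lambda$, both to compute hypergradients [2] and to bound the statistical cost of tuning [3]. The note [1] asks whether the assumption is true. It records the lasso case as a conjecture and leaves total variation open. For several penalties on one model it obtains only a Hölder bound of order $1/2$, which does not show that a derivative exists.

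We answer that question and then address the one behind it: can many nonsmooth penalties be tuned by a gradient method with no such assumption?

Earlier differentiation results use extra structure, such as partial smoothness [4], separability and non-degeneracy [5], path differentiability [6], or a fixed discretization of total variation [7]. In sparse deconvolution, it is known that spikes move with $\lambda$ and that grid and continuum estimators differ in support and degrees of freedom [8, 9]. Computing a hypergradient from two fits is the idea of equilibrium propagation [10]. It gives convergence rates for smooth inner problems [11] and for linearly constrained ones [12]. Gao et al. [13] use convexity of the value function to tune nonsmooth penalties. Multiplicative updates are also used to maximize the marginal likelihood of quadratic penalties [14].

### Document Outline

1. For arbitrary convex penalties and every $y$, the fit is differentiable at almost every $\lambda$. For almost every $(\lambda,y)$, the hypergradient is a limit of differences between two fits.
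2. The conjecture holds for lasso-type penalties.
3. For total variation of order at least three and almost every $y$, it fails whenever the knots are separated by enough design points.
4. Where the path is curved in a precise sense, every accurate polyhedral approximation has the wrong derivative. With a Gaussian validation replicate, this produces many spurious local minima.
5. A two-fit update tunes any number of convex penalties that vanish at zero. Its guarantee is approximate stationarity, not global optimality.

## 1 Arbitrary convex penalties

Consider problem (1), with no smoothness assumption and no restriction on the dimension of $\mathcal G$.

**Theorem 1.**

(a) For every $y$, the map $\lambda\mapsto f$ is differentiable almost everywhere and is absolutely continuous on every line segment. If $\lambda$ is uniform on a box $\prod_j(0,b_j)$, then

$$\mathbb E\sum_{j=1}^J\left\|\frac{\partial f}{\partial\log\lambda_j}\right\|^2\le 2V(b,y).$$

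The right side is at most $\|y\|^2$ if all the penalties vanish at $0$.

(b) For almost every $(\lambda,y)$, both $f$ and $p$ are differentiable in $(\lambda,y)$, and

$$\frac{\partial f}{\partial\lambda_j}=-\nabla_y\,p_j. \tag{2}$$

At these points, if $\hat g_t$ minimizes $F(g|\lambda,y)+t\,\ell(Ag)$, then

$$\frac{\partial\Phi}{\partial\lambda_j}=\lim_{t\downarrow0}\frac{P_j(\hat g_t)-P_j(\hat g)}{t},\qquad j=1,\dots,J. \tag{3}$$

(c) Suppose $\mathcal G=\mathbb R^d$, $A$ is injective and the penalties are finite. Then for every $y$ and almost every $\lambda$, each $\partial\hat g/\partial\lambda_j$ lies in $\Omega(\hat g)$.

### Proof

**1. The value function is convex up to sign.** The function

$$W(\lambda,y)=\tfrac12\|y\|^2-V(\lambda,y)$$

is a supremum of affine functions of $(\lambda,y)$, indexed by $g$. So it is convex, and $(-p,f)\in\partial W(\lambda,y)$ for every choice of minimizer.

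**2. Differentiability for fixed $y$.** Apply Alexandrov's theorem (Appendix) to $W(\cdot,y)$. At almost every $\lambda$ we get $\|p(\lambda')-p(\lambda)\|=O(\|\lambda'-\lambda\|)$. By Lemma A (Appendix),

$$\|f(\lambda')-f(\lambda)\|^2\le\langle\lambda'-\lambda,\ p(\lambda)-p(\lambda')\rangle. \tag{4}$$

Hence $\|f(\lambda')-f(\lambda)\|=O(\|\lambda'-\lambda\|)$ at those points. Stepanov's theorem gives differentiability almost everywhere.

**3. Absolute continuity and the mean square bound.** On a segment $\lambda+se$, put $m(s)=-\langle e,p(\lambda+se)\rangle$. By (4), $m$ is nondecreasing. For disjoint intervals $(s_i,s_i')\subset[0,1]$, Cauchy–Schwarz gives

$$\sum_i\|f(s_i')-f(s_i)\|\le\Big(\sum_i(s_i'-s_i)\Big)^{1/2}\big(m(1)-m(0)\big)^{1/2}.$$

This proves absolute continuity.

Now vary only $\lambda_j$. By (4), $\|\partial_jf\|^2\le-\partial_jp_j$ almost everywhere, so $\int_s^{b_j}\|\partial_jf\|^2\le p_j(s)$. Therefore

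$$\int_0^{b_j}\lambda_j^2\|\partial_jf\|^2\,d\lambda_j=\int_0^{b_j}2s\int_s^{b_j}\|\partial_jf\|^2\,d\lambda_j\,ds\le\int_0^{b_j}2s\,p_j(s)\,ds.$$

Average over the other coordinates, sum over $j$, and use $\sum_j\lambda_jp_j\le V(\lambda,y)\le V(b,y)$. This proves (a).

**4. The two-fit formula.** Apply Alexandrov's theorem to $W$ in all its variables. Almost everywhere, $(-p,f)$ is differentiable with a symmetric Jacobian. Symmetry of the mixed block is (2).

Put $f_t=A\hat g_t$. By Lemma B, $\hat g_t$ minimizes (1) with response $y-t\nabla\ell(f_t)$. By Lemma A, $\frac12\|f_t-f\|^2\le t\,\ell(f)$, so $f_t\to f$. Thus

$$P_j(\hat g_t)-p_j=-t\langle\nabla_yp_j,\nabla\ell(f)\rangle+o(t),$$

and (3) follows from (2).

**5. The parametric case.** Take a point $\lambda$ at which both conclusions of Step 2 hold. For any subgradient $v$ of $F(\cdot|\lambda,y)$ at $\hat g(\lambda)$,

$$\langle v,\hat g(\lambda')-\hat g(\lambda)\rangle\le F(\hat g(\lambda')|\lambda,y)-V(\lambda,y)\le\langle\lambda'-\lambda,p(\lambda)-p(\lambda')\rangle=O(\|\lambda'-\lambda\|^2).$$

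So $\partial_j\hat g$ is orthogonal to every subgradient. Both one-sided derivatives of $F$ along $\partial_j\hat g$ are therefore zero. ∎

## 2 Lasso-type penalties

Consider (1) with $\mathcal G=\mathbb R^d$, $P_0=0$, and

$$P_j(g)=\sum_{l\in S_j}\|B_lg\|+\|C_jg\|^2,$$

where the $S_j$ are finite sets and $B_l$, $C_j$ are matrices. This covers the lasso, generalized lasso, elastic net, and sparse or overlapping group lasso.

**Theorem 2.** For every $A$, every $y$ and almost every $\lambda$, there is a minimizer $\hat g$ such that $\Omega(\hat g)$ contains all minimizers for all $\lambda'$ near $\lambda$.

### Proof

The argument is semialgebraic, like the one used for generic $y$ in [4].

Let $Z(\lambda)$ be the set of $l$ such that $B_lg=0$ for every minimizer $g$. A convex set is not covered by finitely many proper affine subspaces of its affine hull. So some minimizer $\hat g$ has $B_l\hat g\ne0$ for all $l\notin Z(\lambda)$. A sum of convex functions is differentiable along a line only if each term is. Hence

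$$\Omega(\hat g)=\bigcap_{l\in Z(\lambda)}\ker B_l.$$

The map $Z$ takes finitely many values and has semialgebraic level sets. Their boundaries have measure zero, and off these boundaries $Z$ is locally constant. ∎

## 3 Total variation penalties

Consider design points $x_1<\dots<x_n$, an integer $0\le k\le n-2$, and one penalty:

$$g(x)=\pi(x)+\int(x-u)_+^k\,d\nu(u),\qquad P(g)=|\nu|([x_1,x_n]).$$

Here $\pi$ is a polynomial of degree at most $k$, $\nu$ is a finite signed measure on $[x_1,x_n]$, $Ag=(g(x_i))_i$, and $P_0=0$. Up to a factor $k!$, this is the penalty $\int|g^{(k+1)}|$ of [1], extended to measures as in [15]. Its *order* is $k+1$.

Suppose $\hat g$ has $\nu=\sum_{l=1}^ma_l\delta_{u_l}$ with all $a_l\neq0$. Any mass of $h$ away from the knots $u_l$ contributes a multiple of $|s|$ to $P(\hat g+sh)$. So $\Omega(\hat g)$ is exactly the space of splines with knots among $u_1,\dots,u_m$.

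For $k\le1$, mass between design points can be moved to the adjacent design points without changing $Ag$ or increasing $P$. The problem is then a lasso. By Theorem 2, the conjecture holds for a suitable minimizer with knots at design points.

Now let $k\ge2$. Call $u_1<\dots<u_m$, with $m\geq1$, *separated* if each of the $m+1$ open intervals into which they cut $\mathbb R$ contains at least $k+1$ design points. Let $\Lambda_{sep}(y)$ be the set of $\lambda$ at which some minimizer is a spline with separated knots.

A dot denotes differentiation in $\log\lambda$. Put $r=y-f$ and

$$\Delta=-\langle\dot f,\ \dot f+r\rangle.$$

Section 4 shows that $\Delta=0$ almost everywhere for polyhedral penalties, so $\Delta$ measures curvature along the path.

**Theorem 3.** Let $k\ge2$. For almost every $y$:

(a) At every minimizer with separated knots, the differentiable space is not a local optimality space.

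(b) Apart from finitely many points, $\Lambda_{sep}(y)$ is a finite union of open intervals on which $f$ is $C^2$ and $\Delta>0$. On them, $\dot f\notin A\,\Omega(\hat g)$ for a minimizer $\hat g$ with separated knots.

If $n\ge3k+2$, the set $\{(y,\lambda):\lambda\in\Lambda_{sep}(y)\}$ has nonempty interior.

So even the first-order statement of Theorem 1(c) fails in the nonparametric setting. No formula that stays inside the differentiable space gives the derivative of the fit.

### Proof

Let $\Pi\subset\mathbb R^n$ be the image of the polynomials under $A$, and let $E=\Pi^\perp$. Let $\psi(u)$ be the projection of $((x_i-u)_+^k)_i$ onto $E$. Then $\psi$ is $C^1$ and is polynomial between design points. Put $\eta(u)=\langle r,\psi(u)\rangle$.

The optimality conditions are $r\in E$, $|\eta|\le\lambda$ and $\int\eta\,d\nu=\lambda P(\hat g)$. For separated knots with signs $s_l=\operatorname{sign}a_l$, they imply

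$$\langle r,\psi(u_l)\rangle=\lambda s_l,\qquad\langle r,\psi'(u_l)\rangle=0. \tag{5}$$

**1. Linear independence.** A piecewise polynomial of degree at most $k$ with separated breakpoints is zero on every piece if it vanishes at the design points. Hence the $2m$ vectors $\psi(u_l),\psi'(u_l)$ are independent. If no knot is a design point, then all the vectors $\psi^{(i)}(u_l)$, $0\le i\le k$, are independent.

**2. Few knot sets can stay fixed.** For fixed $m$ and $s$, let $U_s$ be the set of separated $u$ for which some $d\in\operatorname{span}\{\psi(u_l)\}$ satisfies

$$\langle d,\psi(u_l)\rangle=s_l,\qquad\langle d,\psi'(u_l)\rangle=0\qquad\text{for all }l.$$

We claim that the semialgebraic set $U_s$ has dimension at most $m-1$.

If not, it contains an open box in which no knot is a design point. There $\psi(u_l)=\psi_l(u_l)$ for polynomials $\psi_l$ of degree $k$, whose leading coefficients are independent by Step 1. Let $G(u)$ be the Gram matrix of the $\psi_l(u_l)$. Put $b=G^{-1}s$ and $Q=s^\top G^{-1}s>0$. Then $d=\sum_lb_l\psi_l(u_l)$, and

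$$\frac{\partial Q}{\partial u_l}=-2b_l\langle d,\psi_l'(u_l)\rangle=0.$$

So the rational function $Q$ is a positive constant. But along $u=(z,\dots,z)$ with $z\to\infty$, the matrix $G/z^{2k}$ tends to an invertible matrix, and so $Q\to0$. This contradiction proves the claim.

**3. Proof of (a).** For $u\in U_s$, define

$$L_u=\Pi+\operatorname{span}\{\psi(u_l)\}+\{e\in E:\ e\perp\psi(u_l),\psi'(u_l)\text{ for all }l\}.$$

By Step 1, $\dim L_u\le n-m$. So the union $Y_1$ of the $L_u$, over all $m$, $s$ and $u\in U_s$, has dimension at most $n-1$.

Suppose $\lambda\neq\lambda'$ have minimizers with the same separated knots and signs. By (5), the vector $d=(r-r')/(\lambda-\lambda')$ shows that $u\in U_s$. Also $y=f+\lambda d+(r-\lambda d)\in L_u$. So $y\in Y_1$.

If $\Omega(\hat g)$ were a local optimality space, every nearby $\lambda'$ would have a minimizer with knots among the $u_l$. By continuity of $f$ and Step 1, its coefficients would be close to the $a_l$. It would have the same knots and signs, which is impossible for $y\notin Y_1$.

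**4. Remove degenerate knots.** The tuples $(\lambda,u,a,\pi,r)$ with $u$ separated and $r\in E$ satisfying (5) form a set of dimension

$$1+m+m+(k+1)+(n-k-1-2m)=n+1.$$

They determine $(y,\lambda)$. Requiring a knot to be a design point lowers the dimension by one. When no knot is a design point, so does requiring $\eta''(u_l)=0$, by Step 1. Hence, for almost every $y$, these degeneracies occur on a null semialgebraic set of $\lambda$, which is finite.

**5. Proof of (b).** Fix such a $y\notin Y_1$, and choose a minimizer with separated knots semialgebraically in $\lambda$. After removing finitely many points, $\Lambda_{sep}(y)$ splits into open intervals on which $m$ and $s$ are constant, $a$ and $u$ are $C^2$, and no degeneracy occurs. By Step 3, $\dot u$ does not vanish on any subinterval, so we may also remove its finitely many zeros. Then

$$\dot f=\sum_l\dot a_l\psi(u_l)+\sum_la_l\dot u_l\psi'(u_l).$$

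By Step 1, this is not in $\Pi+\operatorname{span}\{\psi(u_l)\}=A\,\Omega(\hat g)$.

Put $v=r/\lambda$, so that $\lambda\dot v=-(\dot f+r)$. Differentiating (5) gives

$$\langle\dot v,\psi(u_l)\rangle=0,\qquad\lambda\langle\dot v,\psi'(u_l)\rangle=-\dot u_l\,\eta''(u_l).$$

Since $s_l\eta$ has a maximum at $u_l$,

$$\Delta=\lambda\langle\dot f,\dot v\rangle=\sum_l|a_l|\,|\eta''(u_l)|\,\dot u_l^2>0.$$

**6. Separated knots occur on an open set.** Let $r_0\in E$ hold the coefficients of the divided difference at $x_{k+1},\dots,x_{2k+2}$. Then $\eta_0=\langle r_0,\psi\rangle$ is a B-spline of degree $k$. It is positive on $(x_{k+1},x_{2k+2})$ and zero elsewhere. Its derivative has exactly one zero $u_0$ in that interval, and the zero is simple [16]. For $k=2$, $u_0$ lies strictly between the two middle knots. So in all cases $\psi$ is $C^2$ near $u_0$, and $\eta_0''(u_0)<0$.

At $y_0=r_0+\psi(u_0)$ and $\lambda_0=\eta_0(u_0)$, the optimality conditions hold with $f=\psi(u_0)$. For nearby $(y,\lambda)$, the residual is near $r_0$. So $|\eta|$ has a unique maximizer, which is near $u_0$. Also $f\notin\Pi$. The minimizer therefore has exactly one knot, which is separated because $n\ge3k+2$. ∎

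## 4 Discretized penalties

In practice one restricts the knots to a grid. This gives a lasso, to which Theorem 2 applies. We show that its exact derivative does not approximate the derivative of the original fit.

Consider any seminorm $P$ on $\mathbb R^n$ and a fixed $y$. With $\tau=\log\lambda$, let

$$f(\tau)=\arg\min_{x\in\mathbb R^n}\ \tfrac12\|y-x\|^2+e^\tau P(x).$$

Suppose $I$ is a compact interval of positive length, $f$ is $C^2$ near $I$, and $\Delta>0$ on $I$. Let $\tilde f$ be the path of any polyhedral seminorm $\tilde P$ with $\sup_I\|\tilde f-f\|\le\epsilon$. The validation responses are a replicate $y'\sim N(\mu,\sigma^2I_n)$, with $\sigma>0$, at the same design points. Put

$$\Phi=\tfrac12\|y'-f\|^2,\qquad\tilde\Phi=\tfrac12\|y'-\tilde f\|^2.$$

**Theorem 4.**

(a) At almost every $\tau\in I$, $\ \|\dot{\tilde f}-\dot f\|\ge\Delta/\|r\|-\epsilon$.

(b) For every $\alpha>0$ there is $c>0$, not depending on $\tilde P$ or $\epsilon$, such that the following holds with probability at least $1-\alpha$ whenever $0<\epsilon\le c$. If $\Phi$ has a stationary point in $I$, then $\tilde\Phi$ has at least $c/\epsilon$ local minimizers in $I$ at which $|\dot\Phi|\ge c$.

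Thus a more accurate discretization forces more spurious minima, and they stay away from the stationary points of $\Phi$. The event that $\Phi$ has a stationary point in $I$ has positive probability, because it contains a neighborhood of $y'=f(\tau)$ for each interior $\tau$.

### Proof

**1. Two identities.** The vector $v=e^{-\tau}r$ is a subgradient of $P$ at $f$, and $\dot v=-e^{-\tau}(\dot f+r)$. For any seminorm, $\langle v(\tau'),f(\tau)\rangle\le P(f(\tau))$, with equality at $\tau'=\tau$. So at points of differentiability, for both paths,

$$\langle\dot f+r,\ f\rangle=0. \tag{6}$$

A polyhedral seminorm has finitely many subdifferentials. So almost every $\tau$ is a limit of other points $\tau'$ with $\partial\tilde P(\tilde f(\tau'))=\partial\tilde P(\tilde f(\tau))$. For these points, $\langle\tilde v(\tau')-\tilde v(\tau),\tilde f(\tau')-\tilde f(\tau)\rangle=0$. Hence, almost everywhere,

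$$\langle\dot{\tilde f}+\tilde r,\ \dot{\tilde f}\rangle=0. \tag{7}$$

**2. Proof of (a).** By (7) and the definition of $\Delta$,

$$\|\dot{\tilde f}+\tilde r/2\|=\frac{\|\tilde r\|}2,\qquad\|\dot f+r/2\|=\sqrt{\frac{\|r\|^2}4-\Delta}\le\frac{\|r\|}2-\frac\Delta{\|r\|}.$$

The triangle inequality gives (a).

**3. The error is not parallel to the path.** Put $z=\dot{\tilde f}-\dot f$. It is bounded by (7), and for small $\epsilon$ it is bounded away from zero by (a). Applying (6) to both paths gives $\langle z,f\rangle=O(\epsilon)$.

On the other hand, $\langle\dot f,f\rangle=-e^\tau P(f)$ is bounded away from zero on $I$. Indeed, $P(f(\tau))=0$ would make $f$ constant to the right of $\tau$, which forces $\Delta(\tau)=0$.

The parallelogram spanned by $\dot f$ and $z$ has area at least

$$\big\|\langle\dot f,f\rangle z-\langle z,f\rangle\dot f\big\|\big/\|f\|.$$

So this area is bounded below by a positive constant. The same holds with $\dot f$ evaluated at any sufficiently close point.

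**4. Divide $I$ into cells.** Choose $R\ge1$ so that the event $\mathcal E=\{\sup_I\|f-y'\|\le R\}$ has probability at least $1-\alpha/2$. On $\mathcal E$ we have $|\ddot\Phi|\le M$ for a constant $M$.

Let $\beta>0$ be small, and take $\epsilon$ small in terms of $\beta$. Divide $I$ into cells of equal length $\omega\in[8R\epsilon/\beta,\,16R\epsilon/\beta]$. For a cell with midpoint $\tau_0$, put $w=f(\tau_0)-y'$, so that $\dot\Phi(\tau_0)=\langle w,\dot f(\tau_0)\rangle$.

Call the cell *flat* if $|\dot\Phi(\tau_0)|\le\beta/8$. Call a flat cell *bad* if $|\dot\Phi(\tau_0)|\le\beta^2$, or if the average of $|\langle w,z\rangle|$ over one of its two halves is at most $\beta$.

By Step 3, for almost every $\tau$ in the cell, the Gaussian pair $(\dot\Phi(\tau_0),\langle w,z(\tau)\rangle)$ has a uniformly bounded density. So does its first coordinate. If the average over a half-cell is at most $\beta$, then $|\langle w,z\rangle|\le2\beta$ on at least half of that half-cell. By Fubini's theorem and Markov's inequality, each cell is bad with probability at most $C\beta^2$, where $C$ does not depend on $\beta$ or $\epsilon$.

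So there are at most $\beta/(32M\omega)$ bad cells, except with probability $32CM|I|\beta$. Fix $\beta\le4M|I|$ so that this probability is at most $\alpha/2$.

On $\mathcal E$, a stationary point of $\Phi$ in $I$ gives at least $\beta/(16M\omega)$ flat cells. This leaves at least

$$\frac{\beta}{32M\omega}\ge\frac{\beta^2}{512MR\,\epsilon}$$

flat cells that are not bad.

**5. Each remaining cell contains a local minimizer.** By absolute continuity, the integral of $z$ over a half-cell has norm at most $2\epsilon$. So the average of $\langle w,z\rangle$ there is at most $\beta/2$ in absolute value, while the average of $|\langle w,z\rangle|$ exceeds $\beta$. Therefore $\langle w,z\rangle>\beta/4$ and $\langle w,z\rangle<-\beta/4$ both occur on sets of positive measure in each half-cell. Now

$$\dot{\tilde\Phi}(\tau)=\dot\Phi(\tau_0)+\langle w,z(\tau)\rangle+O(R\omega).$$

So $\dot{\tilde\Phi}$ is negative somewhere in the left half and positive somewhere in the right half. A local minimizer lies between these points. Throughout the cell, $|\dot\Phi|\ge\beta^2-M\omega\ge\beta^2/2$. ∎

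## 5 Tuning with two fits

Formula (3) avoids differentiating a discretized fit. We now turn it into an algorithm.

Consider any convex training and validation losses $T,L:\mathcal G\to[0,\infty)$, and convex penalties with $P_j(0)=0$. With $\gamma_j=e^{\theta_j}$, define

$$F_s(g)=T(g)+sL(g)+\sum_{j=1}^J\gamma_jP_j(g)^2,$$

with minimum $V_s(\theta)$ and minimizer $\hat g_s$.

Squaring the penalties relabels the fits. By Lemma B, $\hat g_0$ is a fit for the unsquared penalties with $\lambda_j=2\gamma_jP_j(\hat g_0)$. Conversely, a fit for $\lambda$ at which all the penalties are positive is a fit for $\gamma_j=\lambda_j/(2p_j)$, since a parabola lies above its tangent.

Fix $t>0$ and put

$$\Phi_t=\frac{V_t-V_0}{t},\qquad C_t=T(0)+tL(0).$$

Then $0\le L(\hat g_t)\le\Phi_t\le L(\hat g_0)$.

**The update.** Compute $g_0$ and $g_t$ with $F_0(g_0)\le V_0+\zeta$ and $F_t(g_t)\le V_t+\zeta$. Then, for all $j$ at once, set

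$$\gamma_j\ \leftarrow\ \gamma_j\,\frac{2P_j(g_0)+P_j(g_t)}{P_j(g_0)+2P_j(g_t)}, \tag{8}$$

where $0/0=1$. A penalty is relaxed when adding a little validation data increases it. There is no step size to choose.

**Theorem 5.** The function $\Phi_t$ is $C^1$. From any starting point, the iterates satisfy

$$\frac1N\sum_{i=0}^{N-1}\|\nabla\Phi_t(\theta^{(i)})\|_1^2\le\frac{16\,C_t\,\Phi_t(\theta^{(0)})}{tN}+\frac{864\,C_t\,\zeta}{t^2}.$$

If $\zeta=0$, then $\Phi_t(\theta^{(i)})$ is nonincreasing.

The $\ell_1$ norm is the first-order gain from changing all $J$ parameters at once by comparable relative amounts. Even so, $J$ does not appear in the bound.

### Proof

**1. Bound the value function on both sides.** Fix $s$, and put $p_j=P_j(\hat g_s)$ and $q_j=\gamma_jp_j^2$. By Lemma B, $\hat g_s$ minimizes $T+sL+\sum_j2\gamma_jp_jP_j$. Completing the square gives

$$F_s(g)-V_s\ge\sum_j\gamma_j\big(P_j(g)-p_j\big)^2. \tag{9}$$

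For multipliers $\rho_j>0$ we claim that

$$\sum_j(1-\rho_j^{-1})q_j\ \le\ V_s(\theta+\log\rho)-V_s(\theta)\ \le\ \sum_j(\rho_j-1)q_j. \tag{10}$$

For the upper bound, evaluate the new criterion at $\hat g_s$. For the lower bound, use $\rho_jP_j^2\ge2p_jP_j-p_j^2/\rho_j$ and Lemma B.

By (10), $V_s$ is differentiable with gradient $q$. It is concave in $\gamma$, so it is $C^1$.

**2. Bound the change in one step.** Put $a_j=\sqrt{\gamma_j}P_j(\hat g_0)$ and $b_j=\sqrt{\gamma_j}P_j(\hat g_t)$. Define $\tilde a,\tilde b$ in the same way from $g_0,g_t$. By (9), $\|\tilde a-a\|$ and $\|\tilde b-b\|$ are at most $\sqrt\zeta$.

Use the upper bound in (10) for $V_t$ and the lower bound for $V_0$. With coordinatewise operations,

$$t\big[\Phi_t(\theta+\log\rho)-\Phi_t(\theta)\big]\le\big\|\sqrt\rho\,b-a/\sqrt\rho\,\big\|^2-\|a-b\|^2.$$

The multiplier in (8) is $\rho_j=(2\tilde a_j+\tilde b_j)/(\tilde a_j+2\tilde b_j)\in[1/2,2]$. It satisfies

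$$\Big(\sqrt{\rho_j}\,\tilde b_j-\frac{\tilde a_j}{\sqrt{\rho_j}}\Big)^2=\frac{(\tilde a_j-\tilde b_j)^2(\tilde a_j+\tilde b_j)^2}{(2\tilde a_j+\tilde b_j)(\tilde a_j+2\tilde b_j)}\le\frac12(\tilde a_j-\tilde b_j)^2,$$

where all terms are read as zero if $\tilde a_j=\tilde b_j=0$. By the triangle inequality,

$$\big\|\sqrt\rho\,b-a/\sqrt\rho\,\big\|\le\|a-b\|/\sqrt2+3\sqrt{2\zeta}.$$

Using $(x+x')^2\le\frac32x^2+3x'^2$, we get

$$t\big[\Phi_t(\theta+\log\rho)-\Phi_t(\theta)\big]\le-\tfrac14\|a-b\|^2+54\zeta. \tag{11}$$

**3. Sum over the steps.** Comparing with $g=0$ gives $\|a\|^2,\|b\|^2\le C_t$. So

$$t\|\nabla\Phi_t\|_1=\sum_j|b_j^2-a_j^2|\le2\sqrt{C_t}\,\|a-b\|.$$

Sum (11) over the iterations and use $\Phi_t\ge0$. ∎

### Stationarity of the true validation loss

Now take $T(g)=\frac12\|y-Ag\|^2$ and $L(g)=\ell(Ag)$, where $\ell(f)=\frac12\|y'-Bf\|^2$ for a matrix $B$. Write $\Phi(\theta,y)=L(\hat g_0)$.

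A minimizer of $\Phi$ may lie at a kink, so we use convex combinations of gradients, following Goldstein [17]. We place the perturbation on the responses. Call $\theta$ *$(\delta,\epsilon)$-stationary* if, for every neighborhood $U$ of $\theta$, some convex combination of hypergradients $\nabla_\theta\Phi(\theta',z)$, with $\theta'\in U$ and $\|z-y\|\le\delta$, has $\ell_1$ norm at most $\epsilon$.

**Corollary 6.** Suppose $\|y\|,\|y'\|,\|B\|_{op}\le K$. There is $c\in(0,1]$, depending only on $K$, with the following property. Let $0<\delta\le\epsilon\le1$, $t=c\delta$ and $\zeta\le c^3\delta^2\epsilon^2$. Then one of the first $\lceil c^{-2}\delta^{-1}\epsilon^{-2}\rceil$ iterates of (8) is $(\delta,\epsilon)$-stationary.

### Proof

Below, $C$ depends only on $K$.

**1. Choose the iterate.** Comparing with $g=0$ bounds $C_t$, $\Phi_t$ and $\|A\hat g_t\|$ by $C$. For small $c$, Theorem 5 gives an iterate $\theta$ with $\|\nabla\Phi_t(\theta)\|_1\le\epsilon/2$.

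Let $q(\theta,z)$ be the gradient of $V_0$ when the response is $z$, and put $w=\nabla\ell(A\hat g_t)$. Then $\|w\|\le C$. By Lemma B, $A\hat g_t=f(\theta,y-tw)$ and

$$\nabla\Phi_t(\theta)=\frac{q(\theta,y-tw)-q(\theta,y)}t. \tag{12}$$

**2. The vector $q$ is Lipschitz in the response.** Add (9) for two responses $z,z'$ and use Lemma A:

$$2\|a(z)-a(z')\|^2\le\langle z-z',f(z)-f(z')\rangle\le\|z-z'\|^2.$$

Hence $\|q(\theta',z)-q(\theta',z')\|_1\le C\|z-z'\|$ for all $\theta'$ and all $z,z'$ within distance $1$ of $y$. Since $q$ is continuous in $\theta$, it is jointly continuous there.

Apply Theorem 1(b) to the penalties $P_j^2$. Almost everywhere, $D=\partial f/\partial\theta$ satisfies $D^\top=-\partial q/\partial z$. So $\|D^\top e\|_1\le C\|e\|$ for every vector $e$.

**3. Write (12) as an average.** For small $c$ we have $t\|w\|\le\delta/2$. By Fubini's theorem, there are points $(\theta',z)$ arbitrarily close to $(\theta,y)$ such that Theorem 1(b) holds at $(\theta',z-sw)$ for almost every $s\in[0,t]$. Writing $D_s$ for the Jacobian there,

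$$\frac{q(\theta',z-tw)-q(\theta',z)}t=\frac1t\int_0^tD_s^\top w\,ds.$$

The left side tends to (12) as $(\theta',z)\to(\theta,y)$.

The hypergradient at $(\theta',z-sw)$ is $D_s^\top\nabla\ell(f(\theta',z-sw))$. Since $w=\nabla\ell(f(\theta,y-tw))$, it differs from $D_s^\top w$ by at most $Ct+o(1)$ in $\ell_1$. For small $c$, the average of these hypergradients has $\ell_1$ norm at most $\epsilon$. In finite dimensions, such an average is a convex combination. ∎

## 6 Examples

**The two models of [1].** Both have penalty terms of the form $\lambda_j(P_j+\frac w2\|\cdot\|_D^2)$, where $D$ is a set of observed covariates. Write $\lambda_j=\lambda_0+\lambda_j'$ for a fixed $\lambda_0\in(0,\lambda_{min})$. Absorb the fixed ridge terms into $A$ as observations with response zero, and put $P_0=\lambda_0\sum_jP_j$.

Theorem 1(a) then shows that the fit on $D$ is differentiable at almost every $\lambda$. In the additive model, so is each component. This needs neither twice-differentiability nor the seminorm assumption of [1]. Theorem 1(b) requires a generic response, so here it applies after an arbitrarily small continuously distributed perturbation of all responses, including the zero ones.

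**Total variation on a grid.** Let $k\geq2$, let $y$ satisfy Theorem 3, and let $I$ be a compact subinterval of one of the intervals in Theorem 3(b), on the log scale. Apply Theorem 4 to the seminorm that $P$ induces on the fitted values. By Lemma C, a grid of mesh $h$ has $\epsilon=O(h)$.

So the error in the derivative stays bounded away from zero as $h\to0$. In the sense of Theorem 4(b), the validation curve has at least $c/h$ spurious local minima. In contrast, Lemma C shows that grid fits satisfy the accuracy requirement of (8) with $\zeta=O(h^2)$. Corollary 6 therefore applies to the continuum problem once $h$ is a small multiple of $\delta\epsilon$.

## 7 Appendix

### Lemma A: The basic inequality

For every $g$,

$$F(g|\lambda,y)\ge V(\lambda,y)+\tfrac12\|Ag-f\|^2.$$

Consequently $f$ is unique, satisfies (4), is $1$-Lipschitz in $y$, and is jointly continuous.

**Proof.** For $s\in(0,1)$,

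$$V\le F\big((1-s)\hat g+sg\big)\le(1-s)V+sF(g)-\tfrac12s(1-s)\|Ag-f\|^2.$$

Subtract $V$, divide by $s$ and let $s\to0$. Adding the resulting inequalities for two values of $\lambda$ gives (4). Adding them for two responses gives $\|f-f'\|^2\le\langle y-y',f-f'\rangle$. Continuity follows because $p_j\le V/\lambda_j$ is locally bounded. ∎

### Lemma B: Linearizing at a minimizer

Let $R$ be convex. If $\hat g$ minimizes $R(g)+t\,\ell(Ag)$, then it minimizes $R(g)+t\langle\nabla\ell(A\hat g),Ag\rangle$. If $\hat g$ minimizes $R+\sum_j\gamma_jP_j^2$, then it minimizes $R+\sum_j2\gamma_jP_j(\hat g)P_j$ over the set where all the $P_j$ are finite.

**Proof.** Evaluate the criterion at $(1-s)\hat g+sg$, and bound $R$ and each $P_j$ by their chords. The resulting function of $s\in[0,1]$ is smallest at $s=0$. So its derivative there is nonnegative, which is the claim. ∎

### Lemma C: Accuracy of a grid

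In Section 3 with $k\ge2$, let $\bar P(f)=\min\{P(g):Ag=f\}$. Let $\tilde P$ be the same minimum with knots restricted to a finite grid that comes within $h$ of every point of $[x_1,x_n]$. For small $h$, $\tilde P$ is a polyhedral seminorm, and

$$\bar P\le\tilde P\le(1+Ch^2)\bar P,\qquad\|\tilde f-f\|^2\le Ch^2\|y\|^2\quad\text{for all }\lambda,$$

where $C$ depends only on $k$ and the design.

**Proof.** For $r\in E$, the spline $\eta=\langle r,\psi\rangle$ vanishes outside $[x_1,x_n]$ and determines $r$ through the jumps of its $k$th derivative. So $\|\eta\|_\infty$ is a norm on $E$, and $\|\eta''\|_\infty\le C'\|\eta\|_\infty$.

At a maximizer of $|\eta|$ we have $\eta'=0$. Hence the maximum of $|\eta|$ over the grid is at least $(1-C'h^2/2)\|\eta\|_\infty$. These two norms are dual to $\tilde P$ and $\bar P$ on $E$, which gives the first claim.

By Lemma A and the optimality of $\tilde f$,

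$$\tfrac12\|\tilde f-f\|^2\le\lambda\big(\tilde P(f)-\bar P(f)\big)\le Ch^2\lambda\bar P(f)\le\tfrac12Ch^2\|y\|^2.\qquad∎$$

### Standard results used

*Alexandrov's theorem* [18, Chapter 13]. Let $W$ be finite and convex on an open convex subset of $\mathbb R^d$. At almost every $x$, it is differentiable and there is a symmetric matrix $H$ with

$$\sup_{v\in\partial W(x+e)}\|v-\nabla W(x)-He\|=o(\|e\|).$$

*Stepanov's theorem* [19, 3.1.9]. A map $f$ between Euclidean spaces is differentiable at almost every point $x$ at which $\limsup_{e\to0}\|f(x+e)-f(x)\|/\|e\|<\infty$.

*Semialgebraic sets* [20]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and semialgebraic families admit semialgebraic selections. A semialgebraic set with empty interior has lower dimension and measure zero; this applies to boundaries. Semialgebraic maps do not increase dimension. The dimension of a family is at most that of its base plus that of its largest fiber. A semialgebraic function of one variable is $C^2$ off a finite set.

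## References

1. *Proofs for Smoothness of Non-Parametric Regression Models.* Note dated November 7, 2016.
2. J. Feng and N. Simon. Gradient-based regularization parameter selection for problems with non-smooth penalty functions. arXiv:1703.09813.
3. J. Feng and N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.
4. S. Vaiter, C.-A. Deledalle, J. Fadili, G. Peyré and C. Dossal. The degrees of freedom of partly smooth regularizers. arXiv:1404.5557.
5. Q. Bertrand et al. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. arXiv:2105.01637.
6. J. Bolte, T. Le, E. Pauwels and A. Silveti-Falls. Nonsmooth implicit differentiation for machine learning and optimization. arXiv:2106.04350.
7. J. C. De los Reyes and D. Villacís. Optimality conditions for bilevel imaging learning problems with total variation regularization. arXiv:2107.08100.
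8. V. Duval and G. Peyré. Sparse regularization on thin grids I: the Lasso. *Inverse Problems*, 2017.
9. C. Poon and G. Peyré. Degrees of freedom for off-the-grid sparse estimation. *Bernoulli*, 2022.
10. B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 2017.
11. J. Kwon, D. Kwon, S. Wright and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
12. G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang and S. Sra. First-order methods for linearly constrained bilevel optimization. *NeurIPS*, 2024.
13. L. Gao, J. Ye, H. Yin, S. Zeng and J. Zhang. Value function based difference-of-convex algorithm for bilevel hyperparameter selection problems. *ICML*, 2022.
14. S. Wood and M. Fasiolo. A generalized Fellner–Schall method for smoothing parameter optimization with application to Tweedie location, scale and shape models. *Biometrics*, 2017.
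15. E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 1997.
16. H. B. Curry and I. J. Schoenberg. On Pólya frequency functions IV: the fundamental spline functions and their limits. *Journal d'Analyse Mathématique*, 1966.
17. A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.
18. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.
19. H. Federer. *Geometric Measure Theory.* Springer, 1969.
20. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
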